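# Lower bounds for sharpening stationarity-certificate transfer in robust ODE calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transfer theorem of Daci et al. bounds the stationarity residual of a continuous ODE fit by its discrete counterpart plus an inflation $B$. This paper determines the cost of obtaining a better bound from the same solver output and error bounds. Proposition 2.3 identifies the smallest valid bound. For polyhedral constraints, Theorem 3.2 approximates it within $\varepsilon B$ by a list of witnesses. With $p$ parameters, sensitivity errors require $\exp(\Theta(\varepsilon^{-2}\log(2+\varepsilon^2p)))$ witnesses for $p^{-1/2}\le\varepsilon\le1/4$. Observation-map errors require $\exp(\Theta(1/\varepsilon))$ for $1/p\le\varepsilon\le1/4$. Under the Gap Exponential Time Hypothesis, the exponents $\varepsilon^{-2}$ and $\varepsilon^{-1}$ are also optimal for deterministic running time. When stationarity is measured in the Euclidean norm, it is NP-hard to distinguish an optimal bound of zero from one of at least $(1-\varepsilon)B$, for every fixed $\varepsilon\in(0,1)$. The lower bounds are worst-case statements in growing dimension. The enlarged residual tube is held fixed throughout.

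**Keywords.** ODE calibration, Stationarity-certificate transfer, Arctangent loss, Witness complexity, Hardness of approximation.

**2010 Mathematics Subject Classification.** 65L09, 65G20, 68Q17, 90C60.

## 1. INTRODUCTION

An ODE calibration run returns numerical residuals and sensitivities, together with bounds on their errors. Daci et al. [7, Theorem 8.1] turn this output into a stationarity bound for the continuous model under an arctangent loss. They carry one feasible witness from the discrete map to the continuous map and add an inflation $B=B_E+B_e$. The first term pays for sensitivity errors and the second for observation-map errors. The whole inflation may be unnecessary, because slopes at the cusp can be readjusted to absorb a perturbation. The question is how much of it can be removed without integrating the ODE again.

Theorem 4.2 answers this question with matching upper and lower bounds. Let $R^*$ be the smallest bound justified by the solver output. Let $K_E$ and $K_e$ be the worst-case numbers of witnesses needed to establish $R^*+\varepsilon B$ when only the corresponding error is present. In the ranges stated in the abstract,

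$$
\underbrace{\log K_E\asymp\varepsilon^{-2}\log(2+\varepsilon^2p)}_{\text{sensitivity errors}},
\qquad
\underbrace{\log K_e\asymp\varepsilon^{-1}}_{\text{observation-map errors}}.
\tag{1.1}
$$

The lower bounds allow arbitrary convex combinations of the witnesses. The upper bounds assume polyhedral constraints and do not depend on the number of observations.

Other algorithms meet the same obstruction. Under the Gap Exponential Time Hypothesis (Gap-ETH), neither power of $\varepsilon$ can be improved in the running time of a deterministic algorithm (Theorem 5.3). The choice of norm also matters. The proof in [7] establishes a Euclidean inequality and then weakens it to the infinity norm. For the Euclidean inequality, no polynomial-time method can guarantee the removal of any fixed fraction of an unnecessary inflation, unless P = NP (Theorem 5.4).

**Terminology and status of the results.** A *record* is the data supplied to the transfer theorem at one parameter. A *witness* is a choice of slopes for the observations in the residual tube. Sections 2–4 are *unconditional*. The running-time conclusions of Section 5 are *conditional* on the hypotheses named there. No statement relies on numerical experiments.

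The row-wise treatment of errors goes back to Oettli and Prager [13]. Finite lists of responses to uncertainty are studied in robust optimization [5, 9]. The first net used below is Maurey's [14], whose order is optimal by Schütt's theorem [17]. The order of the second net is a case of the entropy estimate of Ball and Pajor [2]. One extremal record uses Kashin's decomposition [10, 18]. The contribution here is the matching determination of the two transfer costs, together with the hardness gap of nearly $B$. Table 1 lists the closest results.

TABLE 1. Closest earlier results.

| Result | Conclusion | Relation to this paper |
|---|---|---|
| Certificate transfer [7] | One witness gives inflation $B$ | Theorem 3.2 reduces the excess over the optimal bound to $\varepsilon B$. |
| Robust nonsingularity [15], zonotope containment [11] | The exact decision problems are coNP-hard | Section 5 measures the hardness gap in units of $B$. |
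| Quadratic programming [4], norm maximization [6] | Constant-factor approximation is hard | This is the geometric idea behind Theorem 5.4. |
| Approximate Carathéodory schemes [3] | Additive approximation by sparse enumeration | Theorem 3.2 applies this principle with two different nets. |
| Piecewise static policies [9] | Polynomially many pieces may give little improvement | Theorem 4.2 permits convex combinations and gives matching rates. |

Section 2 derives the optimal bound and Section 3 approximates it. Sections 4 and 5 prove the lower bounds for witnesses and for running time.

## 2. RECORDS AND THE OPTIMAL TRANSFER BOUND

The continuous residuals and sensitivities are known only through their error bounds. A valid transfer must therefore cover every pair compatible with those bounds. The largest stationarity residual among these pairs is the best possible conclusion.

The loss in [7] has scale $c>0$ and exponent $q\in\{1\}\cup[2,\infty)$. Its slope at residual magnitude $u$ is

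$$
w(u)=\frac{c}{c^2+u^2}\Big(\frac2\pi\operatorname{atan2}(c,u)\Big)^{q-1}.
$$

This function is positive, decreasing, Lipschitz and at most $1/c$. For $q=c=1$ it equals $1/(1+u^2)$, and $0.65$ is a Lipschitz constant.

**Definition 2.1 (Record).** Fix $\theta$ in a closed convex set $\Theta\subset\mathbb R^p$. A record contains $c$, $q$, a Lipschitz constant $L$ of $w$, the penalty gradient $v$, and the normal cone $\mathcal N$ of $\Theta$ at $\theta$. For $i=1,\dots,N$ it contains a weight $a_i>0$, a discrete residual $r_i$, a discrete Jacobian row $J_i$, a tube radius $\tau_i\ge0$, error bounds $e_i,E_i\ge0$, and a positive number $Q_i\ge\|J_i\|_2+E_i$. A pair $(r^0,J^0)$ is *admissible* if

$$
|r_i^0-r_i|\le e_i,\qquad \|J_i^0-J_i\|_2\le E_i\qquad(1\le i\le N).
\tag{2.1}
$$

This choice of $Q_i$ is one of those proposed in [7, Table 6]. It makes the norm bound $\|J_i^0\|_2\le Q_i$ a consequence of Eq. (2.1).

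The score set at tube radius $\varrho$ is

$$
\mathcal A_i(r,\varrho)=
\begin{cases}
\{a_i\operatorname{sgn}(r)w(|r|)\},&|r|>\varrho,\\
[-a_i/c,a_i/c],&|r|\le\varrho.
\end{cases}
$$

The continuous residual for the enlarged tube and the optimal bound are

$$
R(r^0,J^0)=\inf_{\substack{\alpha_i\in\mathcal A_i(r_i^0,\tau_i+e_i)\\ \nu\in\mathcal N}}
\|(J^0)^\top\alpha-v-\nu\|_\infty,
\qquad
R^*=\sup_{\text{admissible}}R(r^0,J^0).
\tag{2.2}
$$

The discrete residual $R_h$ uses $(r,J)$ and the radii $\tau_i$. In this notation, Theorem 8.1 of [7] states that

$$
R^*\le R_h+B,\qquad B=B_E+B_e,\qquad
B_E=\sum_i\frac{a_iE_i}{c},\qquad B_e=\sum_ia_iLe_iQ_i.
\tag{2.3}
$$

A subscript $2$ denotes the Euclidean version of a residual. Equation (8.7) of [7] also gives $R_2^*\le R_{h,2}+B$.

**Proposition 2.2 (Realization by an ODE).** *Let $1/h$ be a positive integer. Every admissible pair is the continuous output of a linear ODE whose classical RK4 output on mesh $h$ is $(r,J)$. Hence $R^*$ is the smallest bound valid for all ODE problems with the given record.*

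*Proof.* For a parameter $\vartheta$, consider

$$
\dot X_i=J_i(\vartheta-\theta)+2\sin^2(2\pi t/h)\big[(J_i^0-J_i)(\vartheta-\theta)+r_i-r_i^0\big],\qquad X_i(0)=0.
$$

Observe $X_i(1)$ and take the response $r_i$. The sine vanishes at every RK4 stage time, so the discrete map is $J_i(\vartheta-\theta)$. The factor $2\sin^2(2\pi t/h)$ has integral one over $[0,1]$. The continuous residual and Jacobian at $\theta$ are therefore $r_i^0$ and $J_i^0$. $\square$

Put $T=\{i:|r_i|\le\tau_i\}$. These observations lie in the enlarged tube for every admissible pair. A *witness list* is a finite nonempty set $\mathcal W\subset\prod_{i\in T}[-a_i/c,a_i/c]$. Define $R^*(\mathcal W)$ by Eq. (2.2) with the additional restriction $(\alpha_i)_{i\in T}\in\operatorname{conv}\mathcal W$. The convex combination and the normal may depend on the admissible pair. Clearly $R^*\le R^*(\mathcal W)$. The proof of Eq. (2.3) in [7] uses a list with one element.

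For $i\notin T$, let $\varsigma_i=\operatorname{sgn}r_i$ and

$$
I_i=\varsigma_ia_i\big[w(|r_i|+e_i),\ w(\max\{|r_i|-e_i,\tau_i+e_i\})\big].
$$

Its length satisfies $|I_i|\le\min\{2a_iLe_i,a_i/c\}$. Define

$$
\begin{aligned}
\mathcal D&=\{d:\|d\|_1\le1,\ \nu^\top d\le0\text{ for all }\nu\in\mathcal N\},\\
G(d)&=-v^\top d+\sum_{i\notin T}\max_{\alpha\in I_i}\alpha\,(J_id+\varsigma_iE_i\|d\|_2),\\
\Psi(d)&=G(d)-\sum_{i\in T}\frac{a_i}{c}\,(|J_id|-E_i\|d\|_2)_+.
\end{aligned}
\tag{2.4}
$$

**Proposition 2.3 (Exact dual formulas).** *For every record and witness list,*

$$
R^*=\max_{d\in\mathcal D}\Psi(d),\qquad
R^*(\mathcal W)=\sup_{d\in\mathcal D}\Big\{G(d)+\sup_{J^0}\min_{\alpha\in\mathcal W}\sum_{i\in T}\alpha_iJ_i^0d\Big\},
\tag{2.5}
$$

*where $J^0$ satisfies Eq. (2.1). The Euclidean versions hold with $\|d\|_2\le1$ in place of $\|d\|_1\le1$.*

*Proof.* For a nonempty convex set $Y$ and a norm with dual $\|\cdot\|_*$, separation gives

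$$
\inf_{y\in Y}\|y\|=\max_{\|d\|_*\le1}\inf_{y\in Y}d^\top y.
\tag{2.6}
$$

Apply this identity to Eq. (2.2). The infimum over $\nu$ restricts $d$ to $\mathcal D$. Interchange the suprema over $d$ and over admissible pairs.

Let $i\notin T$. An admissible residual outside the enlarged tube has sign $\varsigma_i$. Such residuals exist, and the closure of their set of scores is $I_i$. A residual inside the enlarged tube has a score set containing $I_i$, so it cannot give a larger infimum. The number $J_i^0d$ ranges over $J_id+[-E_i\|d\|_2,E_i\|d\|_2]$. These observations and the penalty therefore contribute $G(d)$, which proves the second formula.

Without the list restriction, an index $i\in T$ contributes the supremum of $-(a_i/c)|J_i^0d|$. This is the corresponding term of $\Psi$. $\square$

**Example 2.4 (An unnecessary inflation).** The two-component example in [7, Eq. (8.10)] has $p=q=c=1$, $a_i=1/2$ and

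$$
J=(1.02,1.98)^\top,\quad r=(0.015,1.02),\quad \tau=(0.02,0.1),\quad e=(0.01,0.02),\quad E=(0.02,0.02).
$$

The transferred bound reported there is $0.045$. Here $T=\{1\}$ and $I_2=[w(1.04)/2,1/4]$. Thus $\Psi(1)=\frac14\cdot2-\frac12\cdot1=0$ and $\Psi(-1)<0$. The record alone proves $R^*=0$, without access to the continuous map.

## 3. TRANSFER WITH SEVERAL WITNESSES

The function $\Psi$ fails to be concave only through the error terms. These terms can be linearized at the points of a net, while the discrete problem is retained exactly. Sensitivity errors involve $\|d\|_2$ and need a Euclidean net. Observation-map errors act through the known rows $J_i$, and a much smaller net suffices.

Put $\beta_i=a_iLe_i$ and $\mu_j=\sum_i\beta_iJ_{ij}^2/Q_i$. Order the coordinates so that $\mu_1\ge\dots\ge\mu_p$. For positive integers $k,l$, let $\mathcal Z_k$ be the set of averages of $k$ signed coordinate vectors, with repetition allowed. Let

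$$
\mathcal Z_l'=\Big\{(jn_j/l^2)_{j=1}^p:\ n\in\mathbb Z^p,\ \sum_jj|n_j|\le2l^2\Big\}.
$$

**Lemma 3.1 (Two nets).** *The cardinalities satisfy*

$$
|\mathcal Z_k|\le\min\{2p,\,3+6p/k\}^k,\qquad |\mathcal Z_l'|\le\exp(\sqrt2\,\pi l).
\tag{3.1}
$$

*If $\|d\|_1\le1$, there are $z\in\mathcal Z_k$ and $z'\in\mathcal Z_l'$ with*

$$
\|d-z\|_2\le k^{-1/2},\qquad \sum_i\beta_i|J_i(d-z')|\le\sqrt2\,B_e/l.
\tag{3.2}
$$

*Proof.* The vector $d$ is the mean of a random signed coordinate vector. The average of $k$ independent copies has mean squared error at most $1/k$. There are at most $\binom{2p+k-1}{k}$ such averages. This proves both assertions about $\mathcal Z_k$.

For the second approximation, assume $B_e>0$; otherwise it is trivial. Since $\sum_j\mu_j\le B_e$, the ordering gives $\mu_j\le B_e/j$. Round each $d_j$ independently to a neighboring multiple $z_j'$ of $j/l^2$, preserving its mean. Rounding does not reverse the sign, so $\mathbb E\|z'\|_1\le1$. Also $\operatorname{Var}z_j'\le j|d_j|/l^2$. For $Y=\sum_i\beta_i|J_i(d-z')|$, Cauchy–Schwarz and independence give

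$$
\mathbb EY^2\le B_e\sum_i\frac{\beta_i}{Q_i}\,\mathbb E\big(J_i(d-z')\big)^2
=B_e\sum_j\mu_j\operatorname{Var}z_j'\le\frac{B_e^2}{l^2}.
$$

Some outcome therefore satisfies $\|z'\|_1+l^2Y^2/B_e^2\le2$. It belongs to $\mathcal Z_l'$ and satisfies Eq. (3.2).

For every $t>0$,

$$
|\mathcal Z_l'|\le\exp(2tl^2)\prod_{j\ge1}\sum_{n\in\mathbb Z}\exp(-tj|n|)
=\exp(2tl^2)\prod_{j\ge1}\coth(tj/2)\le\exp\Big(2tl^2+\frac{\pi^2}{4t}\Big).
$$

The last step uses that $\log\coth(x/2)$ decreases and has integral $\pi^2/4$ over $(0,\infty)$. Minimizing over $t$ completes the proof. $\square$

**Algorithm 1** Construction of a witness list.

**Require:** A record with finitely generated $\mathcal N$, and positive integers $k,l$.

1. Replace $\mathcal Z_k$ by $\{0\}$ if $B_E=0$. Replace $\mathcal Z_l'$ by $\{0\}$ if $B_e=0$.
2. For each pair $(z,z')\in\mathcal Z_k\times\mathcal Z_l'$, perform steps 3–5.
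3. Choose a rational $u$ with $\|u\|_2\le1$ and $u^\top z\ge\|z\|_2-1/(2\sqrt k)$.
4. For $i\notin T$, fix an endpoint $\alpha_i$ of $I_i$ that maximizes $\alpha_i(J_iz'+\varsigma_iE_iu^\top z)$. Put $t_i=|\alpha_i|$.
5. Solve the linear program
$$
\min\Big\{\Big\|J^\top\alpha+\Big(\sum_iE_it_i\Big)u-v-\nu\Big\|_\infty:\ |\alpha_i|\le t_i\le a_i/c\ (i\in T),\ \nu\in\mathcal N\Big\}.
\tag{3.3}
$$
6. **Return** the largest optimal value $\underline R$ and the list $\mathcal W$ containing one optimal $(\alpha_i)_{i\in T}$ from each program.

**Theorem 3.2 (Transfer to prescribed accuracy).** *For every record with finitely generated $\mathcal N$, Algorithm 1 gives*

$$
\underline R\ \le\ R^*\ \le\ R^*(\mathcal W)\ \le\ \underline R+\frac{4B_E}{\sqrt k}+\frac{3B_e}{l}.
\tag{3.4}
$$

*In particular, $k=\lceil16/\varepsilon^2\rceil$ and $l=\lceil3/\varepsilon\rceil$ give a valid bound $\underline R+\varepsilon B\le R^*+\varepsilon B$.*

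*Proof.* Apply Eq. (2.6) to Eq. (3.3). For $d\in\mathcal D$, an index $i\in T$ contributes

$$
\min_{|\alpha|\le t\le a_i/c}(\alpha J_id+tE_iu^\top d)=-\frac{a_i}{c}(|J_id|-E_iu^\top d)_+.
$$

An index $i\notin T$ contributes $\alpha_iJ_id+|\alpha_i|E_iu^\top d$. Since $u^\top d\le\|d\|_2$, each contribution is at most the corresponding term of $\Psi(d)$. Hence $\underline R\le R^*$.

For the last inequality, fix $d\in\mathcal D$ and choose $(z,z')$ by Lemma 3.1. If a net was replaced in step 1, its approximation error has coefficient zero below. The choice of $u$ gives

$$
\big|\|d\|_2-u^\top z\big|\le\frac{3}{2\sqrt k},\qquad
\|d\|_2-u^\top d\le\frac{5}{2\sqrt k}.
\tag{3.5}
$$

Let $(\alpha,t,\nu)$ be the solution for this pair. For $i\in T$, every admissible row satisfies $\alpha_iJ_i^0d\le\alpha_iJ_id+t_iE_i\|d\|_2$. For $i\notin T$, put $y_i=J_id+\varsigma_iE_i\|d\|_2$ and $y_i'=J_iz'+\varsigma_iE_iu^\top z$. Step 4 implies

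$$
\max_{\alpha\in I_i}\alpha y_i-\alpha_iy_i\le|I_i|\,|y_i-y_i'|
\le2\beta_i|J_i(d-z')|+\frac{3a_iE_i}{2c\sqrt k}.
$$

Also $\alpha_iy_i=\alpha_iJ_id+t_iE_i\|d\|_2$. Sum these inequalities and use Eqs. (3.2) and (3.5), with $\sum_iE_it_i\le B_E$. The expression in braces in Eq. (2.5) is at most

$$
d^\top\Big(J^\top\alpha+\Big(\sum_iE_it_i\Big)u-v\Big)+\frac{4B_E}{\sqrt k}+\frac{2\sqrt2\,B_e}{l}.
$$

The first term is at most $\underline R$, because $\|d\|_1\le1$ and $\nu^\top d\le0$. $\square$

The upper bound uses only feasibility in Eq. (3.3). It remains valid for inexact solutions when $\underline R$ is replaced by their largest objective value.

## 4. LOWER BOUNDS ON THE NUMBER OF WITNESSES

A list must contain a useful witness against every direction in which an error can act. In the records below, the full set of tube slopes absorbs every admissible error. Each individual witness, however, helps in only an exponentially small fraction of the test directions.

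All records from now on have $q=c=a_i=1$, $L=0.65$, $\tau_i=0$, $v=0$ and $\mathcal N=\{0\}$. Normalizing the weights would rescale all residuals and $B$ by the same factor. Given $\xi_1,\dots,\xi_m,b\in\mathbb R^p$, put

$$
D(d)=\sum_{i=1}^m|\xi_i^\top d|-b^\top d.
\tag{4.1}
$$

**Lemma 4.1 (Two model records).** *Suppose $D\ge0$. Each of the following records exists, has tube rows $\xi_i^\top$, and satisfies $R_h=0$.*

*(a) Sensitivity record. Let $1/\delta\ge2$ be an integer. The record has $N=m(1+1/\delta)$, $e_i=0$, $E_i=1/N$ and $B=1$. For some $\omega\ge1-2\delta$,*

$$
G(d)=b^\top d+\omega\|d\|_2,\qquad \omega\|d\|_2-D(d)\le\Psi(d)\le\|d\|_2-D(d).
\tag{4.2}
$$

*(b) Map record. Let $\varphi(d)=\frac1{m'}\sum_{j=1}^{m'}|f_j^\top d|$, where $\|f_j\|_2\le Q$. The record has $N=m+2m'+1$, $E_i=0$ and $B\le4Q/3$. Moreover,*

$$
G(d)=b^\top d+\varphi(d),\qquad \Psi(d)=\varphi(d)-D(d).
\tag{4.3}
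$$

*Proof.* Both records contain $m$ observations with residual zero and rows $\xi_i^\top$.

For (a), add $m/\delta$ observations with residual $\delta$ and row $\delta(1+\delta^2)b^\top/m$. Each has score $1/(1+\delta^2)$. This gives the stated $G$ with $\omega=1/((1+\delta)(1+\delta^2))$. The errors in the tube rows add between $0$ and $(m/N)\|d\|_2$ to $\Psi$, and $\omega+m/N\le1$.

For (b), give the tube observations no error. Add one error-free observation with residual $1$ and row $2b^\top$. For each $j$, add two observations with residuals $\pm1$, error $e_i=1/2$, common row $65f_j^\top/(32m')$ and $Q_i=65Q/(32m')$. Their score intervals are $\pm[20/65,52/65]$. The sum of their scores ranges over $[-32/65,32/65]$, so the pair contributes $|f_j^\top d|/m'$ to $G$. Finally, $B=65LQ/32\le4Q/3$.

In both cases the discrete criterion has directional derivative $D$. Equation (2.6) gives $R_h=\max_{\|d\|_1\le1}(-D(d))=0$. $\square$

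For a witness $\alpha$, write $y_\alpha=-\sum_i\alpha_i\xi_i$. Leaving the tube rows unperturbed in Eq. (2.5) gives

$$
R^*(\mathcal W)\ge G(d)-\max_{\alpha\in\mathcal W}y_\alpha^\top d\qquad(\|d\|_1\le1).
\tag{4.4}
$$

Let $K_E(p,\varepsilon)$ be the least $K$ such that every record with $p$ parameters, finitely generated $\mathcal N$ and $B_e=0$ has a list with $|\mathcal W|\le K$ and $R^*(\mathcal W)\le R^*+\varepsilon B$. Define $K_e(p,\varepsilon)$ in the same way for records with $B_E=0$.

**Theorem 4.2 (Sharp list sizes).** *With absolute implied constants,*

$$
\log K_E(p,\varepsilon)\asymp\varepsilon^{-2}\log(2+\varepsilon^2p)\qquad(p^{-1/2}\le\varepsilon\le1/4),
\tag{4.5}
$$

$$
\log K_e(p,\varepsilon)\asymp\varepsilon^{-1}\qquad(p^{-1}\le\varepsilon\le1/4).
\tag{4.6}
$$

*The lower bounds hold for unconstrained, unpenalized records with $q=1$, equal weights, $O(p)$ observations and $R^*=R_h=0$.*

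*Proof.* Theorem 3.2 and Eq. (3.1) give both upper bounds.

*Sensitivity errors.* Kashin's theorem [10, 18] provides an absolute constant $C$ and, for every $p$, an orthogonal matrix $O$ such that

$$
\|d\|_2\le\frac{C}{2\sqrt p}\big(\|d\|_1+\|Od\|_1\big)\le C\|d\|_2\qquad(d\in\mathbb R^p).
\tag{4.7}
$$

Take the middle expression as $D$, so that $m=2p$ and $b=0$. Form the sensitivity record with $\delta=1/8$. Then $R^*=0$ by Eq. (4.2), and $\omega\ge3/4$. Every witness satisfies $y_\alpha^\top d\le D(d)$, and hence $\|y_\alpha\|_2\le C$.

Put $k=\lfloor1/(16\varepsilon^2)\rfloor\in[1,p]$ and $n=\lfloor p/k\rfloor$. Form $k$ disjoint blocks of $n$ coordinates. Independently choose a uniform coordinate $j_u$ in each block $u$ and a uniform sign $\sigma_u$. With $\mathbf e_j$ denoting the coordinate vectors, set

$$
d=\frac1k\sum_{u=1}^k\sigma_u\mathbf e_{j_u},\qquad \|d\|_1=1,\qquad\|d\|_2=k^{-1/2}.
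$$

Suppose $R^*(\mathcal W)\le\varepsilon\le1/(4\sqrt k)$. By Eq. (4.4), for every outcome some $y=y_\alpha$ with $\alpha\in\mathcal W$ satisfies

$$
\sum_u\sigma_uy_{j_u}\ge\sqrt k/2.
\tag{4.8}
$$

Fix $y$ with $\|y\|_2\le C$, and let $P$ be the probability of Eq. (4.8). Hoeffding's inequality, conditional on the coordinates, gives

$$
P\le\exp\big(-k/(8C^2)\big).
\tag{4.9}
$$

For a second bound, call $j$ large if $|y_j|>1/(4\sqrt k)$. At most $16C^2k$ coordinates are large. Let $H$ count the chosen large coordinates. They contribute at most $C\sqrt H$ to Eq. (4.8), and the others contribute at most $\sqrt k/4$. The event therefore requires $H\ge k/(16C^2)$. The variable $H$ is a sum of independent Bernoulli variables with $\mathbb EH\le16C^2k/n$. The Chernoff bound $\mathbb P(H\ge x)\le(3\mathbb EH/x)^x$ yields

$$
P\le(768C^4/n)^{k/(16C^2)}.
\tag{4.10}
$$

Use Eq. (4.10) when $n\ge(768C^4)^2$ and Eq. (4.9) otherwise. In both cases $P\le(1+p/k)^{-c_1k}$ for an absolute $c_1>0$. The events for the members of $\mathcal W$ cover all outcomes, so $|\mathcal W|\ge(1+p/k)^{c_1k}$. Since $k\ge1/(32\varepsilon^2)$ and $1+p/k\ge2+\varepsilon^2p$, this proves Eq. (4.5).

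*Observation-map errors.* Put $k=\lfloor1/(4\varepsilon)\rfloor\in[1,p]$. Form the map record with $f_j=\mathbf e_j$ and $\xi_j=\mathbf e_j/k$ for $j\le k$, and with $b=0$ and $Q=1$. Then $\varphi=D$, so $R^*=0$.

Suppose $R^*(\mathcal W)\le\varepsilon B\le1/(3k)$. For $\sigma\in\{\pm1\}^k$, apply Eq. (4.4) to $d=k^{-1}\sum_j\sigma_j\mathbf e_j$, for which $G(d)=1/k$. Some $\alpha\in\mathcal W$ must satisfy $-\alpha^\top\sigma\ge2k/3$. By Hoeffding's inequality, a fixed $\alpha\in[-1,1]^k$ does so for at most a fraction $\exp(-2k/9)$ of the sign vectors. Thus $\log|\mathcal W|\ge2k/9\ge1/(36\varepsilon)$. $\square$

The first record also defeats a linear correction of the witness, and it shows how much more the Euclidean norm requires.

**Proposition 4.3 (Affine corrections and Euclidean lists).** *Consider the sensitivity record built from Eq. (4.7), with any permitted $\delta$. It has $R^*=R_2^*=0$ and $B=1$.*

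*(a) If feasible tube scores are chosen as an affine function of $J^0$, some admissible pair leaves an infinity-norm imbalance of at least $1-2\delta-C/\sqrt p$.*

*(b) Every witness list satisfies $R_2^*(\mathcal W)\ge1-2\delta-C\sqrt{2\log|\mathcal W|/p}$.*

*Proof.* For (a), add $u^\top/N$ to each row outside the tube, where $\|u\|_2\le1$. The scores have the form $\alpha_i(u)=\alpha_i(0)+m_i^\top u$, and feasibility forces $\|m_i\|_2\le1$. The imbalance $\omega u+\sum_i\alpha_i(u)\xi_i$ is affine in $u$. Its linear part has trace at least $\omega p-\sum_i\|\xi_i\|_2=\omega p-C\sqrt p$. Some diagonal entry, say the $j$th, is therefore at least $\omega-C/\sqrt p$. One of the choices $u=\pm\mathbf e_j$ proves the claim.

For (b), use the Euclidean version of Eq. (4.4) with $d=\sigma/\sqrt p$ and uniform signs $\sigma$. The sub-Gaussian maximal inequality gives $\mathbb E\max_\alpha y_\alpha^\top d\le C\sqrt{2\log|\mathcal W|/p}$. $\square$

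## 5. LOWER BOUNDS FOR ARBITRARY TRANSFER RULES

A transfer method need not use witnesses at all. To cover every method, this section encodes a constraint satisfaction problem in a record. An admissible error destroys stationarity when the problem is satisfiable. Exact stationarity survives when the problem is far from satisfiable.

Records are rational and have $q=1$, and $S$ denotes their bit length. A *transfer rule* is a deterministic algorithm that returns a number $U\ge R^*$. It has *accuracy* $\varepsilon$ if always $U\le R^*+\varepsilon B$. For $0<\varepsilon\le1$, Algorithm 1 attains this accuracy in time

$$
(2p)^{O(\varepsilon^{-2})}\operatorname{poly}(S)\quad\text{in general},\qquad
2^{O(1/\varepsilon)}\operatorname{poly}(S)\quad\text{when }B_E=0.
\tag{5.1}
$$

### 5.1. Consistency systems

A *consistency system* consists of $k$ blocks of $n$ coordinates, with $p=kn$, and $s\ge1$ test vectors $\psi_j\in\{0,\pm1\}^p$. Write $d^u$ for block $u$ of $d$, and put $V(d)=\sum_j|\psi_j^\top d|$. A *labeling* is a vector $x$ whose blocks are probability vectors. It is *pure* if every block is a coordinate vector.

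For $\kappa>0$ and $0<\delta\le1/4$, define $\Lambda=3ks/\delta$ and

$$
\begin{aligned}
W(d)&=\|d\|_1-\mathbf 1^\top d+\sum_u\big|\mathbf 1^\top d^u-\mathbf 1^\top d/k\big|+V(d),\\
D(d)&=\kappa\|d\|_1+\Lambda W(d).
\end{aligned}
\tag{5.2}
$$

This function has the form of Eq. (4.1), with $m=p+k+s$ and $b=\Lambda\mathbf 1$. Since $D(d)\ge\kappa\|d\|_1$, the tested parameter is a sharp local minimizer of the discrete criterion.

**Lemma 5.1 (Penalty form of a consistency system).**

*(a) Every labeling $x$ with $V(x)=0$ satisfies $D(x/k)=\kappa$.*

*(b) Let $\varphi\le\|\cdot\|_1$ be a seminorm. If $\varphi(x/k)\le\kappa-\delta/k$ for every labeling with $V(x)\le\delta$, then $\varphi\le D$ on $\mathbb R^p$.*

*Proof.* Part (a) follows by substitution. For (b), assume $\|d\|_1=1$. If $W(d)\ge1/\Lambda$, then $D(d)\ge1\ge\varphi(d)$. Assume therefore that $W(d)<1/\Lambda$.

Let $d_+$ and $d_-$ be the positive and negative parts of $d$, so that $1-\mathbf 1^\top d=2\|d_-\|_1$. Normalize each $d_+^u$ to a probability vector $x^u$, chosen arbitrarily if $d_+^u=0$. Then

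$$
\|d-x/k\|_1\le\|d_-\|_1+\sum_u\big|\|d_+^u\|_1-1/k\big|
\le4\|d_-\|_1+\sum_u\big|\mathbf 1^\top d^u-\mathbf 1^\top d/k\big|\le2W(d).
$$

The function $V$ is $s$-Lipschitz in $\|\cdot\|_1$. Hence $V(x)\le k(1+2s)W(d)\le\delta$. It follows that

$$
\varphi(d)\le\kappa-\delta/k+2/\Lambda\le\kappa\le D(d).\qquad\square
$$

### 5.2. Optimality of the two exponents

Gap-ETH [8, 12] asserts that there are constants $\eta\in(0,1)$ and $\gamma>0$ for which the following task cannot be solved in time $O(2^{\gamma M})$. Given a 3-CNF formula with $M$ clauses, distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\eta M$ clauses.

The reduction uses the standard device of grouping clauses. For $k\le M$, divide them into $k$ blocks of at most $\lceil M/k\rceil\le2M/k$ clauses. The labels of a block are the assignments to its variables that satisfy all its clauses. If a block has no label, the formula is unsatisfiable and no reduction is needed. Otherwise repeat labels until every block has $n=7^{\lceil M/k\rceil}$ of them.

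For each variable shared by two blocks, include a test equal to the difference between the masses that the two blocks assign to its being true. Add a zero test to ensure $s\ge1$. Then $s\le3Mk^2+1$. Call a block of a labeling *light* if all its entries are below $2/3$.

**Lemma 5.2 (Completeness and soundness).** *A satisfiable formula has a pure labeling with $V(x)=0$. For a far formula, every labeling with $V(x)\le1/4$ has at least $\eta k/2$ light blocks.*

*Proof.* Restricting a satisfying assignment to the blocks proves the first assertion. For the second, select the label of mass at least $2/3$ in each block that is not light. If two selected labels disagreed on a variable, its test would have magnitude at least $1/3$. The selected labels therefore extend to one assignment. All clauses violated by this assignment lie in light blocks, and there are at least $\eta M$ such clauses. $\square$

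**Theorem 5.3 (Optimal running-time exponents).** *Assume Gap-ETH. There are constants $c_0,\varepsilon_0>0$ with the following properties.*

*(a) For each fixed $\varepsilon\in(0,\varepsilon_0]$, no transfer rule of accuracy $\varepsilon$ runs in time $O(S^{c_0/\varepsilon^2})$ on records with $B_e=0$.*

*(b) No transfer rule that receives $\varepsilon$ as input attains accuracy $\varepsilon$ in time $2^{c_0/\varepsilon}\operatorname{poly}(S)$ on records with $B_E=0$.*

*Both assertions hold even if accuracy is required only when $R^*=R_h=0$.*

*Proof.* Fix $\delta\le\eta/60$ with $1/\delta$ an integer.

*(a)* For $\varepsilon\le\delta$, put $k=\lfloor\delta/\varepsilon\rfloor^2$ and $\kappa=(1-4\delta)/\sqrt k$. Form the sensitivity record for Eq. (5.2), which has $B=1$.

Suppose the formula is far and $V(x)\le\delta$. A light block has $\|x^u\|_2^2\le2/3$, so Lemma 5.2 gives

$$
\|x/k\|_2\le\sqrt{\frac{1-\eta/6}{k}}\le\frac{1-5\delta}{\sqrt k}\le\kappa-\frac\delta k.
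$$

Lemma 5.1 yields $\|\cdot\|_2\le D$. Hence $R^*=0$ by Eq. (4.2), and the rule returns $U\le\varepsilon$.

If the formula is satisfiable, its pure labeling gives

$$
U\ge R^*\ge\Psi(x/k)\ge\frac{1-2\delta}{\sqrt k}-\kappa=\frac{2\delta}{\sqrt k}\ge2\varepsilon.
$$

The rule thus distinguishes the two cases. For fixed $\varepsilon$, the record has $O(p)$ rows with entries of $O(\log p)$ bits. Since $k\ge\delta^2/(4\varepsilon^2)$,

$$
S=O(p^3)=O\big(7^{12\varepsilon^2M/\delta^2}\big).
$$

For small enough $\varepsilon_0$, the record can be built in time $O(2^{\gamma M})$. The assumed rule takes time $O(7^{12c_0M/\delta^2})$, which contradicts Gap-ETH for small enough $c_0$.

*(b)* Take $k=M$ with one clause in each block, so that $n=7$. Put $\kappa=(1-4\delta)/k$. For a label $j$ in block $u$, let $f_{u,j}$ equal $1$ at that label, $-1$ at the other labels of the block, and $0$ elsewhere. Form the map record with these $7k$ vectors and $Q=3$. Then $B\le4$ and $\varphi\le\|\cdot\|_1$. Every labeling satisfies

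$$
\varphi(x/k)=\frac1{7k^2}\sum_u\sum_{j=1}^7|2x_j^u-1|
=\frac1{7k^2}\sum_u\Big[5+2\big(2\max_jx_j^u-1\big)_+\Big].
$$

The bracket is at most $7$, with equality for a pure block. For a light block it is at most $17/3$.

If the formula is far and $V(x)\le\delta$, then $\varphi(x/k)\le(1-2\eta/21)/k\le\kappa-\delta/k$. Lemma 5.1 and Eq. (4.3) give $R^*=0$. If it is satisfiable, then $R^*\ge1/k-\kappa=4\delta/M$.

Accuracy $\varepsilon=\delta/(2M)$ separates these cases, because $\varepsilon B\le2\delta/M$. The record has polynomial size, so the assumed running time is $2^{2c_0M/\delta}\operatorname{poly}(M)$. This contradicts Gap-ETH when $2c_0<\gamma\delta$. $\square$

### 5.3. The Euclidean inequality

The harmful direction $x/k$ above has unit $\ell_1$ norm and Euclidean norm $k^{-1/2}$. This ratio limits the hardness gap for the infinity-norm residual. It disappears when stationarity is measured in the same norm as the row errors.

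The proof uses the hardness of label cover [1, 16]. An instance is a bipartite graph with a common positive left degree and a map $\pi_{uv}:\{1,\dots,n\}\to\{1,\dots,n\}$ on each edge. Labels $j$ at the left vertex $u$ and $j'$ at the right vertex $v$ satisfy the edge if $\pi_{uv}(j)=j'$. For every $\delta>0$ there is an $n$ such that it is NP-hard to distinguish fully satisfiable instances from those in which every assignment satisfies at most a fraction $\delta$ of the edges.

**Theorem 5.4 (Hardness of any fixed improvement in the Euclidean norm).** *Fix $\varepsilon\in(0,1)$. Consider records with $q=1$, equal weights, a common sensitivity bound, no observation-map error and $R_h=0$. It is NP-hard to distinguish*

$$
R_2^*\ge(1-\varepsilon)B\qquad\text{from}\qquad R_2^*=0.
\tag{5.3}
$$

*Unless NP = coNP, no sound proof system with polynomial-time verification has polynomial-length proofs of $R_2^*<(1-\varepsilon)B$ for all such records with $R_2^*=0$ and $B>0$.*

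*Proof.* Choose $\zeta\le\varepsilon/5$ with $1/\zeta$ an integer, and put $\delta=\zeta^2$. Take a label cover instance with soundness $\delta$. Passing to disjoint copies makes the number $k$ of left vertices a perfect square.

Use one block for each left vertex. For a labeling $x$, let $y^{uv}$ be the image of the distribution $x^u$ under $\pi_{uv}$. For any two edges at a right vertex $v$ and every label $j'$, include the test $y_{j'}^{uv}-y_{j'}^{u'v}$. Add a zero test. Form the sensitivity record for Eq. (5.2) with $\kappa=3\zeta/\sqrt k$. It has polynomial size and $B=1$.

A satisfying assignment gives a pure $x$ with $V(x)=0$. The vector $x/\sqrt k$ has Euclidean norm one. Equation (4.2) and Lemma 5.1(a) give

$$
R_2^*\ge\omega-\sqrt k\,\kappa\ge1-2\zeta^2-3\zeta\ge1-\varepsilon.
$$

In the other case, let $x$ be any labeling with $V(x)\le\delta$. At each nonisolated right vertex, choose one incident edge and call its image distribution $y^v$. Then $\|y^{uv}-y^v\|_1\le\delta$ on every edge. Label all vertices independently according to $x^u$ and $y^v$. An edge is satisfied with probability

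$$
\langle y^{uv},y^v\rangle\ge\|y^{uv}\|_2^2-\delta\ge\|x^u\|_2^2-\delta.
$$

The last step holds because merging nonnegative masses cannot decrease their sum of squares. Averaging over the edges and using left regularity gives $k^{-1}\sum_u\|x^u\|_2^2\le2\delta$. Consequently

$$
\|x/k\|_2\le\sqrt2\,\zeta/\sqrt k\le\kappa-\delta/k.
$$

Lemma 5.1(b) and Eq. (4.2) give $R_2^*=0$. This proves Eq. (5.3).

The reduction sends satisfiable instances to the first case and negative instances to the second. The assumed short proofs would therefore certify the negative instances of an NP-complete problem, which implies NP = coNP. $\square$

The conditions $R^*=0$ and $R_2^*=0$ are equivalent. Deciding whether exact stationarity transfers is therefore coNP-hard in the original infinity norm as well. Since $R^*\ge R_2^*/\sqrt p$, a transfer rule polynomial in both $S$ and $1/\varepsilon$ would imply P = NP.

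### 5.4. Assumptions and scope of the results

TABLE 2. Worst-case cost of reducing the excess over the optimal bound to $\varepsilon B$. The ranges of $\varepsilon$ are those in the cited statements.

| Error and stationarity norm | Number of witnesses | Running time | Hypothesis for the time lower bound |
|---|---|---|---|
| Observation map, infinity norm | $\exp(\Theta(1/\varepsilon))$, Theorem 4.2 | $2^{\Theta(1/\varepsilon)}\operatorname{poly}(S)$, Theorem 5.3 | Gap-ETH |
| Sensitivity, infinity norm | $\exp(\Theta(\varepsilon^{-2}\log(2+\varepsilon^2p)))$, Theorem 4.2 | $S^{\Theta(1/\varepsilon^2)}$, Theorem 5.3 | Gap-ETH |
| Sensitivity, Euclidean norm, fixed $\varepsilon<1$ | $\exp(\Omega(p))$, Proposition 4.3 | Not polynomial, Theorem 5.4 | P ≠ NP |

## 6. DISCUSSION

The two terms of the inflation enter Eq. (2.3) in the same way, but they have different costs. An observation-map error changes a score, so it moves the imbalance along a known Jacobian row. A sensitivity error can move the imbalance in any direction. This difference produces the dimension-free cost of the first error and the dimension-dependent cost of the second.

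The bounds support the use of mesh refinement in [7, Algorithm 4] when there are many parameters. If the justified RK4 error bounds scale as $h^4$, reducing $B$ to $\varepsilon B$ multiplies the number of steps by about $\varepsilon^{-1/4}$. Reaching the same accuracy from an unchanged record has the worst-case costs in Table 2. For fixed $p$, however, both nets have size polynomial in $1/\varepsilon$.

The extremal records are constructed and need not resemble those of a particular application. The lower bounds concern the record alone, so further knowledge of the vector field may permit better conclusions. The constants in the exponents are not matched, and the optimal running-time exponents are proved only under Gap-ETH.

## 7. CONCLUSION

For polyhedral constraints, the infinity-norm transfer bound of [7] can be brought within $\varepsilon B$ of the best possible bound. Theorem 4.2 determines the number of witnesses needed for each error source, up to constants in the exponent. Theorem 5.3 extends the two powers of $\varepsilon$ to all deterministic algorithms under Gap-ETH. In the Euclidean norm, the original one-witness inflation is already optimal in the worst case among polynomial-time methods, unless P = NP.

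## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45(3) (1998), 501–555.

[2] K. Ball and A. Pajor, *The entropy of convex bodies with "few" extreme points*, in: Geometry of Banach Spaces, London Math. Soc. Lecture Note Ser., Vol. 158, Cambridge University Press, 1990, pp. 25–32.

[3] S. Barman, *Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem*, SIAM J. Comput., 47(3) (2018), 960–981.

[4] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Program., 69 (1995), 429–441.

[5] D. Bertsimas and C. Caramanis, *Finite adaptability in multistage linear optimization*, IEEE Trans. Automat. Control, 55(12) (2010), 2751–2766.

[6] A. Brieden, *Geometric optimization problems likely not contained in APX*, Discrete Comput. Geom., 28 (2002), 201–209.

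[7] A. Daci, T. Vokhmintceva, K. Dhoska, M. Dudek, A. Vokhmintcev, M. Abotaleb, and N. Nagiyeva, *Certified proximal majorization for robust parameter estimation in differential equations*, accepted October 2026.

[8] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, Electron. Colloq. Comput. Complex., TR16-128, 2016.

[9] O. El Housni and V. Goyal, *Piecewise static policies for two-stage adjustable robust linear optimization*, Math. Program., 169 (2018), 649–665.

[10] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Math. USSR-Izv., 11(2) (1977), 317–333.

[11] A. Kulmburg and M. Althoff, *On the co-NP-completeness of the zonotope containment problem*, Eur. J. Control, 62 (2021), 84–91.

[12] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in: Proc. ICALP 2017, LIPIcs, Vol. 80, Article 78.

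[13] W. Oettli and W. Prager, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math., 6 (1964), 405–409.

[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé V.

[15] S. Poljak and J. Rohn, *Checking robust nonsingularity is NP-hard*, Math. Control Signals Systems, 6 (1993), 1–9.

[16] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27(3) (1998), 763–803.

[17] C. Schütt, *Entropy numbers of diagonal operators between symmetric Banach spaces*, J. Approx. Theory, 40 (1984), 121–128.

[18] S. J. Szarek, *On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 26 (1978), 691–694.
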